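# A Short Proof of the Luc–Schaible Criteria for Generalized Monotone Maps

Claude

*Autonomous unpublished manuscript*

For a locally Lipschitz map on an open convex subset of $R^n$, Luc and Schaible derived quasimonotonicity and pseudomonotonicity from two assumptions: positive semidefiniteness of Clarke's generalized Jacobian on the orthogonal complement of the value of the map, and a sign condition at the zeros of the map. Their proof compares the solutions of two auxiliary initial value problems. Here this step is replaced by one application of the mean value theorem and one orthogonal projection. Semidefiniteness is needed only where the map does not vanish. With the condition at the zeros adjusted accordingly, the criteria become necessary as well as sufficient.

*Keywords:* Quasimonotone map, pseudomonotone map, generalized Jacobian, mean value theorem.

*2020 Mathematics Subject Classification:* 47H05, 49J52, 90C30.

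## 1. Introduction

The Jacobian at $x$ of a differentiable quasimonotone map $F$ is positive semidefinite on the orthogonal complement of $F(x)$. Karamardian, Schaible and Crouzeix [7] characterized quasimonotone and pseudomonotone maps by adding a sign condition in the directions in which this quadratic form vanishes. Crouzeix and Ferland [3] proved the deeper fact that, for smooth maps, the sign condition is needed only at the zeros of $F$. John [6] showed that it can be omitted for regular smooth maps. The subject has a counterpart in demand theory which goes back to Kihlstrom, Mas-Colell and Sonnenschein [9]; see the survey [1].

In 1996 Luc and Schaible [11] carried the theorem of Crouzeix and Ferland over to locally Lipschitz maps. This is the main result of their paper, stated there as Propositions 3.3 and 4.3. Later nonsmooth criteria use approximate Jacobians [5] or, for gradient maps, second-order subdifferentials [8]. The sufficient conditions in [8] assume strict positivity rather than semidefiniteness.

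The difficulty in [11] lies in Lemma 3.2, whose proof follows [3]. After a change of coordinates, a differential equation is solved to obtain a curve orthogonal to $F$. An estimate of a generalized Hessian, based on [10], shows that the curve is concave. A second such curve is then constructed, and the two are shown to meet with incompatible slopes.

The proof given below works on a single line segment and needs no auxiliary curves or second-order calculus. The idea is that the distance from a unit vector $u$ to the orthogonal complement of $F(y)$ equals $|\langle F(y),u\rangle|/\|F(y)\|$. Away from the zeros of $F$, semidefiniteness therefore allows $\langle F(x+tu),u\rangle$ to decrease only at a rate proportional to its absolute value. Such a function cannot pass from zero to negative values.

The last principle is that of Gronwall's inequality [4]. We use it through the device, familiar from uniqueness proofs for differential equations, of taking an extremum over a short interval. The reduction to a last zero on a segment is taken from [7], [11], as is the necessary condition at points of differentiability. We are not aware of an earlier proof of these criteria by the projection estimate. Our comparison of methods rests on [11] and its account of [3]; the full texts of [1], [5], [6], [9] were not available to us.

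Section 2 contains the key lemma and treats quasimonotone maps. Section 3 treats pseudomonotone maps. In each case we prove a necessary and sufficient condition and read off the criterion of Luc and Schaible. For completeness we also include their more elementary characterizations [11, Propositions 3.1 and 4.1]. No result of [11] is used.

In what follows $S\subseteq R^n$ is nonempty, open and convex, and $F:S\to R^n$ is locally Lipschitz. The generalized Jacobian $\partial F(x)$ is the convex hull of all limits of Jacobians $DF(x_i)$, where $x_i\to x$ through points of differentiability. As in [11], put

$$D_-F(x;u)=\min_{A\in\partial F(x)}\langle u,Au\rangle,\qquad D_+F(x;u)=\max_{A\in\partial F(x)}\langle u,Au\rangle .$$

Whenever a pair $(x,u)\in S\times R^n$ is under consideration, $\varphi$ denotes the function

$$\varphi(t)=\langle F(x+tu),u\rangle$$

on the open interval $\{t: x+tu\in S\}$.

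We need two standard facts [2, Propositions 2.6.2 and 2.6.5].

(C1) The map $\partial F$ has nonempty compact convex values, and its graph is closed in $S\times R^{n\times n}$. If $L$ is a Lipschitz constant of $F$ near $y$, every $A\in\partial F(y)$ has operator norm at most $L$.

(C2) (Mean value theorem.) For $a,b\in S$,

$$F(b)-F(a)\in\operatorname{conv}\{A(b-a): A\in\partial F(y),\ y\in[a,b]\}.$$

For $r<s$, (C2) gives

$$\frac{\varphi(s)-\varphi(r)}{s-r}\in\operatorname{conv}\{\langle u,Au\rangle : A\in\partial F(x+tu),\ r\le t\le s\}. \tag{1.1}$$

By (C1), if $\langle u,Au\rangle$ has one strict sign on $\partial F(x)$, it has the same sign on $\partial F(y)$ for all $y$ near $x$. Hence (1.1) yields

$$\begin{aligned} D_-F(x;u)>0&\ \Longrightarrow\ \varphi \text{ is strictly increasing near } 0,\\ D_+F(x;u)<0&\ \Longrightarrow\ \varphi \text{ is strictly decreasing near } 0.\end{aligned} \tag{1.2}$$

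The map $F$ is *quasimonotone* if $\langle F(a),b-a\rangle>0$ implies $\langle F(b),b-a\rangle\ge0$ for all $a,b\in S$. It is *pseudomonotone* if the same conclusion already follows from $\langle F(a),b-a\rangle\ge0$. In particular, pseudomonotone maps are quasimonotone.

## 2. Quasimonotone Maps

We shall work with the following condition:

**(P)** for all $x\in S$ with $F(x)\ne0$ and all $v\in R^n$, $\langle F(x),v\rangle=0$ implies $D_-F(x;v)\ge0$.

Call $(x,u)$ an *exit pair* if $\varphi(0)=0$ and $\varphi(t)<0$ for all sufficiently small $t>0$. Every exit pair has $u\neq0$ and, by (1.2),

$$D_-F(x;u)\le0. \tag{2.1}$$

The next lemma replaces the argument with differential equations.

**Lemma 2.1.** *If* (P) *holds and $(x,u)$ is an exit pair, then $F(x)=0$.*

**Proof.** We may assume $\|u\|=1$. Let $L$ be a Lipschitz constant of $F$ on an open ball in $S$ centered at $x$. Take any $\delta>0$ so small that $x+\delta u$ lies in this ball and $\varphi<0$ on $(0,\delta]$. Let $M>0$ be the maximum of $|\varphi|$ on $[0,\delta]$, so that $\varphi(s)=-M$ for some $s\in(0,\delta]$. By (1.1) there are $y\in[x,x+su]$ and $A\in\partial F(y)$ with

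$$\langle u,Au\rangle\le-\frac Ms\le-\frac M\delta .$$

We claim that $\|F(y)\|\le2L\delta$. This is clear if $F(y)=0$. Otherwise write $u=v+w$, with $v$ orthogonal and $w$ parallel to $F(y)$. Then

$$\|v\|\le1,\qquad \|w\|=\frac{|\langle F(y),u\rangle|}{\|F(y)\|}\le\frac M{\|F(y)\|}.$$

Condition (P) at $y$ gives

$$0\le\langle v,Av\rangle=\langle u,Au\rangle-\langle w,Au\rangle-\langle v,Aw\rangle\le-\frac M\delta+\frac{2LM}{\|F(y)\|}.$$

Division by $M$ proves the claim. Since $\|y-x\|\le\delta$, letting $\delta\to0$ gives $F(x)=0$. □

**Proposition 2.2.** *The map $F$ is quasimonotone on $S$ if and only if* (P) *holds and every pair $(x,u)\in S\times R^n$ satisfies the following condition:*

(Q) *if $F(x)=0$, $D_-F(x;u)\le0$ and $\varphi(\bar t)>0$ for some $\bar t<0$, then $\varphi\ge0$ on $[0,\tilde t\,]$ for some $\tilde t>0$.*

**Proof.** *Sufficiency.* If $F$ is not quasimonotone, there are $a,b\in S$ such that, with $u=b-a$,

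$$\langle F(a),u\rangle>0>\langle F(b),u\rangle .$$

Let $t_0\in(0,1)$ be the last zero of $t\mapsto\langle F(a+tu),u\rangle$ in $[0,1]$, and put $x=a+t_0u$. Then $(x,u)$ is an exit pair with $\varphi(-t_0)>0$. By Lemma 2.1 and (2.1), $F(x)=0$ and $D_-F(x;u)\le0$. Thus $(x,u)$ violates (Q).

*Necessity.* Let $F$ be quasimonotone. The definition, applied to $x+ru$ and $x+su$, shows that for every pair $(x,u)$

$$\varphi(r)>0 \text{ and } r<s\ \Longrightarrow\ \varphi(s)\ge0. \tag{2.2}$$

This gives (Q). It also gives $\langle v,DF(y)v\rangle\ge0$ whenever $DF(y)$ exists and $\langle F(y),v\rangle=0$, since otherwise $\langle F(y+tv),v\rangle$ would change from positive to negative at $t=0$.

Now let $F(x)\ne0$ and $\langle F(x),v\rangle=0$, and consider a limit $A=\lim DF(x_i)$ with $x_i\to x$. For large $i$ the vector

$$v_i=v-\frac{\langle F(x_i),v\rangle}{\|F(x_i)\|^2}\,F(x_i)$$

is defined and orthogonal to $F(x_i)$, and $v_i\to v$. Hence $\langle v,Av\rangle=\lim\langle v_i,DF(x_i)v_i\rangle\ge0$. This inequality passes to convex combinations of such limits, which proves (P). □

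The first criterion of Luc and Schaible needs only the sufficiency part.

**Corollary 2.3** ([11, Proposition 3.3]). *The map $F$ is quasimonotone on $S$ provided that, for all $x\in S$ and $u\ne0$,*

(i) *if $\langle F(x),u\rangle=0$, then $D_-F(x;u)\ge0$;*

(ii) *if $F(x)=0$, $D_-F(x;u)=0$ and $\varphi(\bar t)>0$ for some $\bar t<0$, then $\varphi\ge0$ on $[0,\tilde t\,]$ for some $\tilde t>0$.*

**Proof.** The zero direction satisfies (P) and (Q) trivially. For the other directions, (i) contains (P). At a zero of $F$, (i) also turns $D_-F(x;u)\le0$ into $D_-F(x;u)=0$, so (ii) gives (Q). □

Proposition 2.2 shows that a quasimonotone map can violate (i) only at its zeros. This does happen: $F(x)=|x|$ is quasimonotone on $R$, and $D_-F(0;1)=-1$.

The other characterization in [11] imposes the sign condition also where $F(x)\neq0$. It does not need Lemma 2.1, and the following proof is essentially the original one.

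**Proposition 2.4** ([11, Proposition 3.1]). *Quasimonotonicity of $F$ on $S$ is equivalent to the following two conditions on all pairs $(x,u)\in S\times R^n$:*

(i) *if $\varphi(0)=0$, then $D_+F(x;u)\ge0$;*

(ii) *if $\varphi(0)=0$, $\langle u,Au\rangle=0$ for some $A\in\partial F(x)$, and $\varphi(\bar t)>0$ for some $\bar t<0$, then $\varphi\ge0$ on $[0,\tilde t\,]$ for some $\tilde t>0$.*

**Proof.** If $F$ is quasimonotone, (i) follows from (1.2) and (2.2), and (ii) from (2.2).

If $F$ is not quasimonotone, the proof of Proposition 2.2 provides an exit pair with $\varphi(\bar t)>0$ for some $\bar t<0$. Under (i), inequality (2.1) and the convexity of $\partial F(x)$ give $A\in\partial F(x)$ with $\langle u,Au\rangle=0$. Hence (ii) fails. □

## 3. Pseudomonotone Maps

The only change in this case is that the last zero may be the initial point of the segment.

**Proposition 3.1.** *The map $F$ is pseudomonotone on $S$ if and only if* (P) *holds and every pair $(x,u)\in S\times R^n$ satisfies the following condition:*

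(Z) *if $F(x)=0$ and $D_-F(x;u)\le0$, then $\varphi\ge0$ on $[0,\tilde t\,]$ for some $\tilde t>0$.*

**Proof.** *Sufficiency.* If $F$ is not pseudomonotone, there are $a,b\in S$ such that, with $u=b-a$,

$$\langle F(a),u\rangle\ge0>\langle F(b),u\rangle .$$

Let $t_0\in[0,1)$ be the last zero of $t\mapsto\langle F(a+tu),u\rangle$ in $[0,1]$. Then $(a+t_0u,u)$ is an exit pair. By Lemma 2.1 and (2.1) it violates (Z).

*Necessity.* A pseudomonotone map satisfies (P) by Proposition 2.2. The definition, applied to $x$ and $x+tu$, shows that

$$\varphi(0)=0 \text{ and } t>0\ \Longrightarrow\ \varphi(t)\ge0. \tag{3.1}$$

This gives (Z). □

**Corollary 3.2** ([11, Proposition 4.3]). *The map $F$ is pseudomonotone on $S$ provided that, for all $x\in S$ and $u\in R^n$,*

(i) *if $\langle F(x),u\rangle=0$, then $D_-F(x;u)\ge0$;*

(ii) *if $F(x)=0$ and $D_-F(x;u)=0$, then $\varphi\ge0$ on $[0,\tilde t\,]$ for some $\tilde t>0$.*

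**Proof.** As in Corollary 2.3, (i) contains (P) and makes (ii) equivalent to (Z). □

Here too the proposition covers more maps than the corollary. On $R$, let $F(x)=x\,(2+\sin(2\log|x|))$ for $x\neq0$, and $F(0)=0$. This map is Lipschitz, and it is pseudomonotone because it has the sign of $x$. However, $D_-F(0;1)=2-\sqrt5<0$.

If $F$ has no zeros, (Q) and (Z) are vacuous, and we obtain the following statement.

**Corollary 3.3.** *If $F$ vanishes nowhere on $S$, then quasimonotonicity, pseudomonotonicity and condition* (P) *are equivalent.*

Applied on a small ball around a point where $F\ne0$ and combined with (3.1), this also recovers Lemma 3.2 of [11].

We close with the counterpart of Proposition 2.4.

**Proposition 3.4** ([11, Proposition 4.1]). *Pseudomonotonicity of $F$ on $S$ is equivalent to the following two conditions on all pairs $(x,u)\in S\times R^n$:*

(i) *if $\varphi(0)=0$, then $D_+F(x;u)\ge0$;*

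(ii) *if $\varphi(0)=0$ and $\langle u,Au\rangle=0$ for some $A\in\partial F(x)$, then $\varphi\ge0$ on $[0,\tilde t\,]$ for some $\tilde t>0$.*

**Proof.** Necessity follows from (1.2) and (3.1). If $F$ is not pseudomonotone, the proof of Proposition 3.1 provides an exit pair $(x,u)$. Under (i) we have $D_-F(x;u)\le0\le D_+F(x;u)$. Since $\partial F(x)$ is convex, this pair violates (ii). □
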